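# Optimal Receptive Fields on Symmetric Manifolds Need Not Be Localized in Similarity-preserving Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonnegative similarity-preserving mapping (NSM) has been proposed as an explanation of localized receptive fields on symmetric stimulus manifolds. Does symmetry suffice for localization? We show that it does not for the quadratic objective NSM-1 in the continuum limit. For inputs on the Grassmannian of $k$-planes in $\mathbb R^n$, with fixed $k\ge2$, fixed similarity threshold $\alpha\in(0,1)$ and large $n$, we find the exact form of every optimal field. Above a critical threshold, the field is a truncated cosine. Below it, the field is a ridge whose maximum extends along an entire submanifold. The critical threshold is $6-4\sqrt2$ for $k=2$ and tends to $0.5117\ldots$ as $k$ grows. For $k\to\infty$ with $k/n\to0$, we determine the exponential cost of imposing localization. Finally, flat tori with suitable kernels show that the weak localization which holds for arbitrary unit-norm data is the most that symmetry can guarantee.

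## 1 Introduction

Some neurons respond only near one preferred stimulus. Others detect a feature and tolerate large changes in everything else. A normative theory of receptive fields should say which kind to expect from a given set of inputs.

Sengupta, Tepper, Pehlevan, Genkin and Chklovskii [1] studied similarity-preserving networks of rectifying neurons and concluded that optimal fields on symmetric manifolds are localized. They reduced their objective, NSM-1, to a nonlinear eigenvalue equation. On the ring, the 2-sphere and $SO(3)$, they solved this equation with truncated cosines, familiar from the ring attractor [2], and they suggested extending the method to other compact homogeneous spaces. The equation is only a necessary condition for optimality. Related work treats a semidefinite relaxation [3], online algorithms [4] and a wider family of convex coding problems [5]. To our knowledge, none of it decides whether the global optimum must be localized.

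Here we show that localization can fail even on a Grassmannian with its standard embedding. Our main contributions are:

- The exact form of the global optima on Grassmannians of fixed rank $k\ge2$ and large dimension, with a sharp transition between bumps and ridges.
- Matching exponential bounds on the cost of localization when $k\to\infty$ and $k/n\to0$.
- An explicit range of finite Grassmannians, starting in dimension six, on which no truncated cosine is optimal.
- Tori showing that, for every $\alpha\in(0,1)$, symmetry does not improve an elementary general bound on localization.

Sec. 2 states the objective, and Sec. 3 gives optimality conditions. Sec. 4 treats large Grassmannians, and Sec. 5 treats manifolds of fixed dimension. Complete proofs are in the Supplementary Material.

## 2 The Objective Function and a Measure of Localization

Let $\mathcal M$ be a manifold of unit vectors on which a compact group acts transitively by orthogonal maps. Write $\mu$ for the invariant probability measure, $\mathbb E$ for its expectation and $\|u\|^2=\mathbb Eu^2$. Throughout, $0<\alpha<1$.

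A *field* is a nonzero function $u\ge0$ in $L^2(\mu)$. A *network* is a jointly measurable family of nonnegative functions $u_a$, indexed by a $\sigma$-finite measure $\nu$. It may have finitely or infinitely many neurons. After changing the sign and scaling the activity bound to one, the continuum objective of [1] is

$$\max\int q(u_a)\,d\nu(a)\quad\text{s.t.}\quad\int u_a(x)^2\,d\nu(a)\le1\ \text{ for a.e. }x,\tag{NSM-1}$$

where

$$q(u)=\iint(x\cdot x'-\alpha)\,u(x)u(x')\,d\mu\,d\mu=|\mathbb E[ux]|^2-\alpha(\mathbb Eu)^2 .$$

A field defines a probability density $\rho=u/\mathbb Eu$ and a response-weighted mean input $\bar x=\mathbb E[\rho x]$. Its contribution per unit of power is

$$R(u)=\frac{q(u)}{\|u\|^2}=\frac{|\bar x|^2-\alpha}{\|\rho\|^2}\le\frac1{\|\rho\|^2}.\tag{1}$$

We measure localization by the *focus*

$$\sigma(u)=\max_{x_0\in\mathcal M}x_0\cdot\bar x .$$

This is the mean similarity between the inputs that drive the neuron and the best choice of a preferred stimulus. Since $|\bar x|^2=\mathbb E[\rho\,x\cdot\bar x]\le\sigma(u)$, we have

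$$R(u)>0\ \Longrightarrow\ \sigma(u)>\alpha.\tag{2}$$

This bound uses no symmetry. On a ring or a sphere, $\sigma(u)=|\bar x|$, and it improves to $\sigma(u)>\sqrt\alpha$.

Our main example is the Grassmannian $\mathrm{Gr}(k,n)$ of rank-$k$ orthogonal projectors $P$ on $\mathbb R^n$, a manifold of dimension $k(n-k)$. We use its standard centered embedding [6],

$$x(P)=\frac{P-\gamma I}{\sqrt{k(1-\gamma)}},\qquad\gamma=\frac kn,\qquad x(P)\cdot x(P')=\frac{\operatorname{Tr}PP'-k\gamma}{k(1-\gamma)}.$$

This family contains two examples from [1], with exactly the kernels used there: $\mathrm{Gr}(1,2)$ is the ring and $\mathrm{Gr}(1,4)$ is $SO(3)$.

Let $M=\mathbb E[\rho P]$ have eigenvalues $m_1\ge\dots\ge m_n\ge0$. They sum to $k$, and

$$|\bar x|^2=\frac{\|M\|_F^2-k\gamma}{k(1-\gamma)},\qquad\sigma(u)=\frac{m_1+\dots+m_k-k\gamma}{k(1-\gamma)}.\tag{3}$$

## 3 Necessary Optimality Conditions

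We start with a continuum version of the reduction in [1]. Let $\lambda=\sup_uR(u)$, and call a field *optimal* if it attains $\lambda$.

**Proposition 1.** *Optimal fields exist, and the value of NSM-1 is $\lambda>0$. In an optimal network, almost every nonzero field is optimal. The density of an optimal field satisfies*

$$\lambda\rho(x)=[x\cdot\bar x-\alpha]_+.\tag{4}$$

We always use the continuous version of $\rho$ given by (4), and write $S=\{\rho>0\}$. On the Grassmannian, (4) becomes

$$\Lambda\rho(P)=[\operatorname{Tr}PM-\tau]_+,\qquad\Lambda=k(1-\gamma)\lambda,\qquad\tau=k\gamma+k(1-\gamma)\alpha.\tag{5}$$

The spectrum of $M$ remains to be found. The next condition strongly constrains it.

**Proposition 2.** *For an optimal field on $\mathrm{Gr}(k,n)$, choose a basis in which $M=\operatorname{diag}(m_1,\dots,m_n)$. Whenever $m_i\ne m_j$,*

$$\mathbb E[P_{ij}^2\mid S]=v,\qquad\text{where }v=\frac{\Lambda}{2\mu(S)}.\tag{6}$$

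Thus, to prove that two eigenvalues are exactly equal, it is enough to show that the corresponding entry of $P$ fluctuates too little.

## 4 Solution for Inputs on Large Grassmannians

For $0<s<1$, define

$$\phi(s)=-\log(1-s),\qquad h(s)=\frac{\phi(s)}{s^2}=\sum_{j\ge1}\frac{s^{j-2}}j .$$

The function $h$ is strictly convex and diverges at both endpoints. Its minimizer solves $s/(1-s)=2\phi(s)$, which gives

$$s_*=0.7153\ldots,\qquad\alpha_*:=s_*^2=0.5117\ldots$$

### 4.1 The Transition from Bumps to Ridges

For integers $r$ with $k\alpha<r\le k$, put

$$s_r=\sqrt{k\alpha/r},\qquad\mathcal I=\min_r r\phi(s_r)=k\alpha\min_rh(s_r).$$

Let $\mathcal R$ be the set of minimizing $r$. By strict convexity, it contains one integer or two consecutive integers.

**Theorem 1.** *Fix $k\ge2$ and $\alpha\in(0,1)$.*

*(i) For all sufficiently large $n$, every optimal field on $\mathrm{Gr}(k,n)$ has the form*

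$$u(P)=A\,[\operatorname{Tr}P\Pi-t]_+,\tag{7}$$

*where $\Pi$ is an orthogonal projector of rank $r\in\mathcal R$, $A>0$ and $0<t<r$.*

*(ii) As $n\to\infty$, uniformly over optimal fields,*

$$t=rs_r+o(1),\qquad\sigma(u)=\alpha/s_r+o(1),\qquad\lambda=e^{-(\mathcal I+o(1))n/2}.$$

*(iii) There is a number $\alpha_k$, with $(1-1/k)\alpha_*<\alpha_k<\alpha_*$, such that $\mathcal R=\{k\}$ if $\alpha>\alpha_k$ and $k\notin\mathcal R$ if $\alpha<\alpha_k$. For $k=2$ it equals $6-4\sqrt2$.*

When $r=k$, the projector $\Pi$ is itself a stimulus, and (7) is a truncated cosine centered on it. When $r<k$, the neuron responds maximally to every $k$-plane containing the range of $\Pi$. These planes form a copy of $\mathrm{Gr}(k-r,n-r)$, whose dimension is a fraction $1-r/k$ of the dimension of the manifold. For $\alpha<\alpha_*$, this fraction tends to $1-\alpha/\alpha_*$ as $k$ grows.

The proof (Secs. A.2 and A.3) first uses an entropy inequality to show that $M$ is close to a multiple of a projector. Proposition 2 then forces the nearly equal eigenvalues to coincide.

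### 4.2 The Cost of Localization

Could a localized network be almost as good? Let $\lambda_\sigma$ be the supremum of NSM-1 over networks whose nonzero fields all have focus at least $\sigma$. The inputs are centered, so $\lambda_0=\lambda$. Define

$$J(\alpha,\sigma)=\alpha\min\{h(s):\ \sqrt\alpha\le s<1,\ \sigma s\le\alpha\}.$$

**Theorem 2.** *Fix $\alpha\in(0,1)$ and $0\le\sigma\le\sqrt\alpha$. Along any sequence of Grassmannians with $k/n\to0$,*

$$\lambda_\sigma\le\exp\Big(-\frac{nk}2\big(J(\alpha,\sigma)-o(1)\big)\Big).$$

*If also $k\to\infty$, then $-\frac2{nk}\log\lambda_\sigma\to J(\alpha,\sigma)$.*

For $\alpha<\alpha_*$, the exponent in this limit is unaffected by requiring a focus of up to $\alpha/s_*\approx1.398\,\alpha$. Any larger requirement loses a factor exponential in the dimension of the manifold.

Call a field *isotropic* if it is invariant under the stabilizer in $O(n)$ of some stimulus $P_0$. This includes truncated cosines and all functions of the distance to $P_0$. For such a field, $\bar x=c\,x(P_0)$ with $c\ge-\gamma/(1-\gamma)$. If $R(u)>0$, then $c^2>\alpha$, so $c>\sqrt\alpha$ once $\gamma$ is small. Fields with $R(u)\le0$ can be deleted from a network without loss. Hence, as $k/n\to0$, every network of isotropic fields has value at most

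$$\exp\Big(-\frac{nk}2\big(\phi(\sqrt\alpha)-o(1)\big)\Big).\tag{8}$$

For $\alpha<\alpha_*$ and $k\to\infty$, this is $\lambda^{p+o(1)}$, where $p=h(\sqrt\alpha)/h(s_*)>1$. The power $p$ is unbounded as $\alpha\to0$.

A single ridge neuron can even outperform an infinite isotropic population. Take $k=10$, $\alpha=1/20$ and the one-neuron network $u=\mathbf 1\{P_{11}\ge0.71\}$. Since $0.71^2>k\alpha$ and $\phi(0.71)<1.238$, Lemma 3 below gives $q(u)\ge e^{-1.24n}$ for large $n$. Since $5\phi(1/\sqrt{20})>1.265$, the bound (8) is eventually below $e^{-1.26n}$.

## 5 Examples in Fixed Dimension

Truncated cosines already fail on small Grassmannians.

**Proposition 3.** *Let $k\ge2$, $n>k^2$ and*

$$0<\sqrt\alpha\le\frac{n-k^2}{k(n-k)}.$$

*Then no field $A[x(P)\cdot x(P_0)-\cos\psi]_+$ with $A>0$ is optimal on $\mathrm{Gr}(k,n)$.*

The smallest case is the six-dimensional manifold $\mathrm{Gr}(2,5)$, with $\alpha\le1/36$. The proof (Sec. A.5) exhibits an unstable perturbation.

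Allowing other kernels gives ridges at every threshold. On the flat torus $(\mathbb R/\mathbb Z)^k$, take

$$x(\theta)\cdot x(\theta')=\frac1k\sum_{i=1}^k\kappa(\theta_i-\theta_i'),\qquad\kappa(\theta)=\cos^{2N}(\pi\theta).\tag{9}$$

The Fourier coefficients of $\kappa$ are positive up to frequency $N$ and vanish beyond it. So (9) comes from an equivariant embedding in a finite-dimensional unit sphere. Similarity decreases strictly with the distance in each coordinate.

**Theorem 3.** *Fix $\alpha\in(0,1)$ and $k$ such that $k\alpha$ is not an integer and $r=\lceil k\alpha\rceil<k$. For all sufficiently large $N$, every optimal field for (9) is positive on a whole translate of a $(k-r)$-dimensional coordinate subtorus. Moreover, as $N\to\infty$,*

$$\mu(S)=O(N^{-r/2}),\qquad\sigma(u)\le r/k+o(1).$$

For $k=2$ and $\alpha<1/2$, the optimal fields have vanishing area but wrap around the torus. For any $\alpha$, there are arbitrarily large admissible $k$, and $r/k<\alpha+1/k$. Therefore the constant $\alpha$ in (2) is best possible for optimal fields on symmetric manifolds.

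## 6 Discussion

The group-theoretic reduction and the three explicit solutions in [1] are unaffected by these results. The general inference from symmetry to localization needs further hypotheses. Symmetry ensures that copies of an optimal field cover the manifold evenly, but it does not give the field a center. On Grassmannians, the optimal neuron may detect only a part of the stimulus, namely a subspace that it contains.

Nonnegativity is known to favor parts-based or single-factor codes under other objectives [7, 8]. Theorem 3 is close in spirit to that work. On the Grassmannian, no factors are specified in advance, and the optimization selects the size of the parts.

Two mathematical precedents deserve mention. Families of subspaces containing a fixed subspace are basic examples of poorly expanding sets in finite Grassmann graphs [9]. Also, $\alpha_*$ is the point below which $a\mapsto\phi(\sqrt a)$ departs from its convex minorant. A criterion of the same form governs symmetry breaking in large deviations of random graphs [10].

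Our results concern global optima of NSM-1 for uniformly distributed inputs. They do not address the quartic objective NSM-0 of [1] or the outcome of online learning. We also give no explicit bound on how large $n$ must be in Theorem 1.

## References

[1] A. M. Sengupta, M. Tepper, C. Pehlevan, A. Genkin, D. B. Chklovskii. Manifold-tiling localized receptive fields are optimal in similarity-preserving neural networks. *NeurIPS*, 2018.

[2] R. Ben-Yishai, R. L. Bar-Or, H. Sompolinsky. Theory of orientation tuning in visual cortex. *PNAS* 92, 1995.

[3] M. Tepper, A. M. Sengupta, D. Chklovskii. Clustering is semidefinitely not that hard: Nonnegative SDP for manifold disentangling. *JMLR* 19, 2018.

[4] S. Sridharan, Y. Bahroun, A. M. Sengupta. Flexible online representation learning based on similarity matching. arXiv:2606.01546, 2026.

[5] W. Dorrell, P. E. Latham, J. Whittington. Convex efficient coding. arXiv:2601.10482, 2026.

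[6] J. H. Conway, R. H. Hardin, N. J. A. Sloane. Packing lines, planes, etc.: Packings in Grassmannian spaces. *Experiment. Math.* 5, 1996.

[7] D. D. Lee, H. S. Seung. Learning the parts of objects by non-negative matrix factorization. *Nature* 401, 1999.

[8] J. C. R. Whittington, W. Dorrell, S. Ganguli, T. E. J. Behrens. Disentanglement with biological constraints: A theory of functional cell types. *ICLR*, 2023.

[9] S. Khot, D. Minzer, M. Safra. Pseudorandom sets in Grassmann graph have near-perfect expansion. *Ann. of Math.* 198, 2023.

[10] E. Lubetzky, Y. Zhao. On replica symmetry of large deviations in random graphs. *Random Structures Algorithms* 47, 2015.

[11] R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[12] H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* 22, 1976.

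# Supplementary Material

## A Details of Derivations

We use three classical facts. In the first two, $P$ is uniform on $\mathrm{Gr}(k,n)$.

**(F1) Matrix beta law** [11]. If $r\le\min(k,n-k)$, the upper left $r\times r$ block $B$ of $P$ has density proportional to

$$\det B^{(k-r-1)/2}\det(I-B)^{(n-k-r-1)/2}\quad\text{on }0\prec B\prec I .$$

**(F2) Wilks' law** [11]. If $\Pi$ is a fixed projector of rank $L$, with $k\le L\le n-k$, then $\det(I-\Pi P\Pi)$ is distributed as a product of independent $\mathrm{Beta}\big(\frac{n-L-i+1}2,\frac L2\big)$ variables, $i=1,\dots,k$.

**(F3) Brascamp–Lieb inequality** [12]. If a probability density is $e^{-K|y|^2/2}$ times a log-concave function, with $K>0$, then each coordinate has variance at most $1/K$.

### A.1 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* The form $q$ has finite rank, so it is weakly continuous. It attains its maximum on the weakly compact set $\{u\ge0,\ \|u\|\le1\}$. The indicator of a small ball has $q>0$. Hence the maximum is positive and equals $\lambda$.

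Every feasible network satisfies

$$\int q(u_a)\,d\nu\le\lambda\int\|u_a\|^2d\nu\le\lambda .$$

Equality requires almost every nonzero field to be optimal. Conversely, the copies $u(g^{-1}x)/\|u\|$ of any field, indexed by Haar probability measure, form a feasible network of value $R(u)$.

For an optimal density $\rho$, vary in nonnegative directions to get $x\cdot\bar x-\alpha\le\lambda\rho(x)$ almost everywhere. Both sides have the same integral against $\rho$. Equality therefore holds almost everywhere on $\{\rho>0\}$, which gives (4). ∎

The same argument shows that $\lambda_\sigma$ is the larger of zero and $\sup\{R(u):\sigma(u)\ge\sigma\}$.

*Proof of Proposition 2.* Rotation in the $(i,j)$ coordinate plane preserves $\mu$. Its derivative is

$$\dot P_{ii}=2P_{ij},\quad\dot P_{jj}=-2P_{ij},\quad\dot P_{ij}=P_{jj}-P_{ii},\quad\dot P_{li}=P_{lj},\quad\dot P_{lj}=-P_{li}\quad(l\ne i,j).\tag{10}$$

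The derivative of the Lipschitz function $P_{ij}[\operatorname{Tr}PM-\tau]_+$ along this flow has mean zero. By (5), this says

$$\Lambda(m_i-m_j)=2(m_i-m_j)\,\mathbb E[P_{ij}^2\mathbf 1_S].$$

Dividing by $m_i-m_j$ gives (6). ∎

### A.2 Three Lemmas

For $b\in[0,1)^k$, write $\Phi(b)=\sum_i\phi(b_i)$, with $\phi(0)=0$.

**Lemma 1.** *The minimum of $\Phi$ subject to $|b|^2\ge k\alpha$ is $\mathcal I$. Each minimizer has $r$ coordinates equal to $s_r$ and the others zero, for some $r\in\mathcal R$. If $r\in\mathcal R$ and $r\ge2$, then $s_r>1/2$.*

*Proof.* A minimizer exists because $\phi(s)\to\infty$ as $s\to1$. The constraint is active because $\phi$ is increasing. For $F(a)=\phi(\sqrt a)$,

$$F'(s^2)=\frac1{2s(1-s)},\qquad F''(s^2)=\frac{2s-1}{4s^3(1-s)^2}.$$

Suppose a minimizer has $b_1>b_2>0$. Vary $b_1^2$ and $b_2^2$ with their sum fixed. Stationarity gives $b_2=1-b_1$, and the second derivative is then

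$$\frac{2b_1-1}{4b_1^2b_2^2}\Big(\frac1{b_1}-\frac1{b_2}\Big)<0 .$$

This is impossible, so all positive coordinates are equal. The first two assertions follow.

If $0<s\le1/2$, then $1-\sqrt2s>(1-s)^2$. Replacing two coordinates $(s,s)$ by $(\sqrt2s,0)$ would lower $\Phi$, which proves the last assertion. ∎

From now on, let $L=2\lceil\sqrt{kn}\,\rceil$. If $k/n\to0$, then $k/L\to0$ and $L/n\to0$.

**Lemma 2.** *Suppose $L+k<n$. For every probability density $\rho\in L^2$ on $\mathrm{Gr}(k,n)$, there is a nonincreasing $b\in[0,1)^k$ such that*

$$m_1\le b_1,\qquad\sum_{i\le L}m_i=\sum_ib_i,\qquad\sum_{i\le L}m_i^2\le|b|^2,\qquad\sum_{i>L}m_i^2\le\frac{k^2}L,\tag{11}$$

*and*

$$\log\|\rho\|^2\ge\frac{n-L-k}2\,\Phi(b)-\frac{kL}2\log\frac{2en}L.\tag{12}$$

The last term is $o(nk)$ when $k/n\to0$.

*Proof.* Let $\Pi$ project onto the top $L$ eigenvectors of $M$. The matrix $\Pi P\Pi$ has rank at most $k$. Let $\beta(P)$ list its $k$ largest eigenvalues in decreasing order, and put $b=\mathbb E[\rho\beta]$. By (F2), $\beta_1<1$ almost surely, so $b_1<1$.

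The sum of the $j$ largest eigenvalues is a convex function of a symmetric matrix, and the trace is linear. Hence $(b,0,\dots,0)$ majorizes $(m_1,\dots,m_L)$. This gives the first three statements in (11). The fourth holds because $m_i\le k/L$ for $i>L$ and $\sum_im_i=k$.

Put $c=(n-L-k)/2$ and $f=c\,\Phi(\beta)$, so that $e^f=\det(I-\Pi P\Pi)^{-c}$. Jensen's inequality under $\rho\,d\mu$ gives

$$\log\mathbb Ee^f\ge\mathbb E[\rho f]-\mathbb E[\rho\log\rho]\ge c\,\Phi(b)-\log\|\rho\|^2 .$$

Let $\ell=L/2$, an integer, and $p_i=(n-L-i+1)/2$. Then $p_i-c\ge1/2$, and (F2) gives

$$\mathbb Ee^f=\prod_{i=1}^k\prod_{j=0}^{\ell-1}\frac{p_i+j}{p_i-c+j}\le\Big(\frac{n^\ell}{\ell!}\Big)^k\le\Big(\frac{en}\ell\Big)^{k\ell}.$$

Together these prove (12). ∎

**Lemma 3.** *Let $1\le r\le k\le n/2$ and $0<s<1$. Let $B$ be the upper left $r\times r$ block of $P$, and let $T=\{B\succeq sI\}$. Then*

$$\mu(T)\ge(1-s)^{rn/2}\Big/\binom nk .$$

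*The field $\mathbf 1_T$ has $\|M\|_F^2\ge rs^2$ and $m_1+\dots+m_k\ge rs$.*

*Proof.* Substitute $B\mapsto sI+(1-s)B$ in (F1). The Jacobian is $(1-s)^{r(r+1)/2}$, so

$$\mu(T)=(1-s)^{r(n-k)/2}\;\mathbb E\left(\frac{\det(sI+(1-s)B)}{\det B}\right)^{(k-r-1)/2}.$$

The ratio lies between $1$ and $1/\det B$. If $r<k$, the expectation is therefore at least one. If $r=k$, it is at least $\mathbb E\det B$. This equals $1/\binom nk$, because the principal $k\times k$ minors of $P$ are identically distributed and sum to one.

The remaining assertions hold because the upper left $r\times r$ block of $M$ dominates $sI$. ∎

### A.3 Proof of Theorem 1

Here $k$ and $\alpha$ are fixed, so $\tau\to k\alpha$.

**Step 1: the optimal value.** Apply Lemma 3 with $r\in\mathcal R$ and any $s\in(s_r,1)$. By (3), $|\bar x|^2-\alpha$ stays above a positive constant for large $n$. Using (1) and letting $s\downarrow s_r$ gives $\lambda\ge e^{-(\mathcal I+o(1))n/2}$. Optimal densities consequently satisfy

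$$\|\rho\|^2\le e^{(\mathcal I+o(1))n/2},\qquad\liminf\|M\|_F^2\ge k\alpha.\tag{13}$$

Consider any sequence of densities satisfying (13), optimal or not. Lemma 2 gives $\limsup\Phi(b)\le\mathcal I$ and $\liminf|b|^2\ge k\alpha$. So every limit point of $b$ is a minimizer in Lemma 1, and $\Phi(b)\to\mathcal I$. For optimal densities, (12) and (1) now give $\lambda=e^{-(\mathcal I+o(1))n/2}$.

**Step 2: the approximate spectrum.** Continue with any sequence satisfying (13). Pass to a subsequence on which $b$ converges to a minimizer with $r$ coordinates equal to $s=s_r$. By (11),

$$0\le\sum_{i\le L}m_i(b_1-m_i)=b_1\sum_ib_i-\sum_{i\le L}m_i^2\le rs^2-k\alpha+o(1)=o(1).$$

Every summand is nonnegative. Among $m_1,\dots,m_L$, those at most $s/2$ therefore have total $o(1)$, and the others tend uniformly to $s$. Since $\sum_{i\le L}m_i\to rs$, there are eventually exactly $r$ of the latter. With the tail bound in (11), we obtain

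$$\sum_{i\le r}(m_i-s)^2+\sum_{i>r}m_i^2\to0.\tag{14}$$

In particular, (13) always implies $\|M\|_F^2\to k\alpha$.

To prove (i) and (ii), it suffices to show that every sequence of optimal fields with $n\to\infty$ has a subsequence on which they hold. Fix a subsequence satisfying (14), and use bases that diagonalize $M$.

**Step 3: concentration on the support.** By Cauchy–Schwarz, $\mu(S)\ge\|\rho\|^{-2}$. Take any sets $S'\subseteq S$ with $\mu(S')\ge n^{-2}\mu(S)$, and put $M'=\mathbb E[P\mid S']$. By (5), $\operatorname{Tr}MM'>\tau$, so $\|M'\|_F\ge\tau/\|M\|_F\to\sqrt{k\alpha}$.

The uniform densities on $S'$ thus satisfy (13), and Step 2 gives $\|M'\|_F^2\to k\alpha$. Hence

$$\|M'-M\|_F^2\le\|M'\|_F^2+\|M\|_F^2-2\tau\to0.\tag{15}$$

Taking $S'=S$ shows that

$$\max_{i>r}\mathbb E[P_{ii}\mid S]\to0.\tag{16}$$

Also, for each fixed $\varepsilon>0$ and all large $n$,

$$\mu\big(|P_{ij}-s\delta_{ij}|>\varepsilon\ \big|\ S\big)\le2n^{-2}\qquad(i,j\le r).\tag{17}$$

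Otherwise, one of the two one-sided deviation events, intersected with $S$, would contradict (14) and (15) along a subsequence.

**Step 4: the small eigenvalues coincide.** Since $P^2=P$, we have $\sum_jP_{ij}^2=P_{ii}$. For large $n$, $m_1\ne m_j$ for all $j>r$. Proposition 2 and (17) give

$$(n-r)v=\mathbb E\Big[P_{11}-\sum_{j\le r}P_{1j}^2\ \Big|\ S\Big]\to s(1-s).\tag{18}$$

For $i>r$, let $d_i$ be the number of indices $j$ with $m_j\ne m_i$. Proposition 2 gives $d_iv\le\mathbb E[P_{ii}\mid S]$. By (16) and (18), $\max_{i>r}d_i=o(n)$. Each of $m_{r+1},\dots,m_n$ therefore has multiplicity greater than $n/2$, so they are all equal.

**Step 5: the large eigenvalues coincide.** Assume $r\ge2$, and let $B$ be the upper left $r\times r$ block of $P$. By Step 4,

$$S=\Big\{\sum_{i\le r}(m_i-m_n)B_{ii}>\tau-km_n\Big\},$$

which depends only on the diagonal of $B$.

Fix $\varepsilon>0$ with $r\varepsilon<\min(s,1-s)$. Condition on $S$, on the event that $|B_{ij}-s\delta_{ij}|\le\varepsilon$ for all $i,j$, and on the diagonal of $B$. By (F1), the entries $y=(B_{ij})_{i<j}$ then have density proportional to $e^{-U}$ on the cube $[-\varepsilon,\varepsilon]^{r(r-1)/2}$, where

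$$U=-\frac{k-r-1}2\log\det B-\frac{n-k-r-1}2\log\det(I-B).$$

The second derivative of $-\log\det X$ in a symmetric direction $H$ is $\operatorname{Tr}(X^{-1}HX^{-1}H)$. On the cube, the eigenvalues of $B$ lie within $r\varepsilon$ of $s$. Since $k-r-1\ge-1$, the second derivative of $U$ in direction $H$ is at least

$$\left(\frac{n-k-r-1}{(1-s+r\varepsilon)^2}-\frac1{(s-r\varepsilon)^2}\right)\frac{\|H\|_F^2}2 .$$

For $H$ with zero diagonal, $\|H\|_F^2/2=\sum_{i<j}H_{ij}^2$. So (F3) applies with $K=(n-O(1))/(1-s+r\varepsilon)^2$, uniformly in the conditioned diagonal. Each coordinate of $y$ has mean zero, because conjugation by diagonal sign matrices preserves its law.

By (17), the excluded event has conditional probability $O(n^{-2})$ given $S$. Letting $n\to\infty$ and then $\varepsilon\to0$, we find, for $i<j\le r$,

$$\limsup n\,\mathbb E[P_{ij}^2\mid S]\le(1-s)^2<s(1-s)=\lim nv .$$

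The strict inequality uses $s>1/2$, from Lemma 1. Proposition 2 now forces $m_i=m_j$ for all large $n$.

For every $r\ge1$, we have shown that $M=m_nI+(m_1-m_n)\Pi$, with $\Pi$ of rank $r$. Substituting in (5) gives (7), with

$$t=\frac{\tau-km_n}{m_1-m_n}\to\frac{k\alpha}s=rs .$$

By (3), the focus tends to $rs/k=\alpha/s$. This proves (i) and (ii).

**Step 6: the critical threshold.** Put $c=\sqrt{k/(k-1)}$. The series for $h$ shows that $h(cs)-h(s)$ increases strictly from $-\infty$ to $+\infty$ on $(0,1/c)$. Let $\sqrt{\alpha_k}$ be its zero. Strict convexity gives $\sqrt{\alpha_k}<s_*<c\sqrt{\alpha_k}$, which is the stated pair of bounds.

If $\alpha<\alpha_k$, then $r=k-1$ is admissible and $h(s_{k-1})<h(s_k)$. If $\alpha>\alpha_k$, then either $k$ is the only admissible rank or $h(s_{k-1})>h(s_k)$. In the latter case, convexity gives $h(s_r)>h(s_k)$ for every admissible $r<k$.

For $k=2$, the zero solves $1-\sqrt2s=(1-s)^2$. Thus $s=2-\sqrt2$ and $\alpha_2=6-4\sqrt2$. ∎

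### A.4 Proof of Theorem 2

**Upper bound.** Take a field with $R(u)>0$ and focus at least $\sigma$, and let $b$ be given by Lemma 2. By (3) and (11),

$$\alpha':=\frac{|b|^2}k\ge\tilde\alpha:=\alpha-\frac kL,\qquad\sigma':=\frac1k\sum_ib_i\ge\sigma .$$

For large $n$, $\tilde\alpha>0$. We claim that $\Phi(b)/k\ge\tilde\alpha h(s)$ for some $s\in[\sqrt{\tilde\alpha},1)$ with $\sigma s\le\alpha$.

If $\sigma'\ge\sqrt{\tilde\alpha}$, convexity gives $\Phi(b)/k\ge\phi(\sigma')\ge\phi(\sqrt{\tilde\alpha})$. We can take $s=\sqrt{\tilde\alpha}$.

Otherwise, take $s=\tilde\alpha/\sigma'$. Then $\sqrt{\tilde\alpha}<s\le\alpha'/\sigma'\le b_1<1$ and $\sigma s\le\alpha$. The function $g(z)=\phi(z)/z=1+z/2+z^2/3+\cdots$ is convex and increasing. Jensen's inequality with weights proportional to $b_i$ gives

$$\Phi(b)/k\ge\sigma'g(\alpha'/\sigma')\ge\sigma'g(s)=\tilde\alpha h(s).$$

This proves the claim. Since $\tilde\alpha\to\alpha$, we have $\Phi(b)/k\ge J(\alpha,\sigma)-o(1)$, uniformly over the fields considered. Equations (12) and (1) give the upper bound.

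**Lower bound.** Let $s$ attain the minimum defining $J$. Choose $s'\in(s,1)$, and put $r=\lceil k\alpha/s^2\rceil\le k$. Apply Lemma 3 with $r$ and $s'$. The resulting field has

$$\|M\|_F^2\ge k\alpha(s'/s)^2,\qquad m_1+\dots+m_k\ge k(\alpha/s)(s'/s).$$

By (3), its focus is eventually at least $\alpha/s\ge\sigma$, and $|\bar x|^2-\alpha$ is at least a constant $c>0$. Its rotated copies give

$$\lambda_\sigma\ge c\,n^{-k}(1-s')^{rn/2}.$$

If $k\to\infty$, then $r/k\to\alpha/s^2$. Letting $s'\downarrow s$ completes the proof. ∎

### A.5 Proof of Proposition 3

Suppose such a field is optimal, with $P_0$ projecting onto the first $k$ coordinates. By symmetry, $\bar x=c\,x(P_0)$. The field is a nondecreasing function of the mean-zero variable $x\cdot x(P_0)$, so $c\ge0$. Since $\lambda>0$, we have $c>\sqrt\alpha$.

Let $B$ be the upper left $k\times k$ block of $P$, and let $z=\operatorname{Tr}B$. By (4), $S=\{z>t_0\}$, where the hypothesis on $\alpha$ gives

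$$0<t_0=k\gamma+k(1-\gamma)\alpha/c<k\gamma+k(1-\gamma)\sqrt\alpha\le1 .$$

Define

$$G(t)=\mathbb E\big[(P_{12}^2-P_{1n}^2)\mathbf 1\{z>t\}\big].$$

This function is continuous because $z$ has no atoms. We show that optimality requires $G(t_0)\le0$, whereas $G>0$ on $(0,1)$.

For $\eta>0$, put $w=P_{12}\mathbf 1\{\rho>\eta\}$. The functions $\rho\pm\varepsilon w$ are nonnegative for small $\varepsilon$, so optimality implies $q(w)\le\lambda\|w\|^2$. Reflection of the first coordinate gives $\mathbb Ew=0$. Also, $\mathbb E[wP_{12}]=\|w\|^2$, so

$$q(w)\ge\frac{2\|w\|^4}{k(1-\gamma)}.$$

Thus $\|w\|^2\le\Lambda/2$. Since $m_1\ne m_n$, Proposition 2 gives $\mathbb E[P_{1n}^2\mathbf 1_S]=\Lambda/2$. Letting $\eta\to0$ yields $G(t_0)\le0$.

Next, let $f$ be smooth, with $f(0)=0$ and $f'$ compactly supported in $(0,1)$. Differentiate $P_{12}P_{1n}f(z)$ along the rotation (10) in the $(2,n)$ plane. The derivative has mean zero, so

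$$\int f'(t)G(t)\,dt=\mathbb E[(P_{12}^2-P_{1n}^2)f(z)]=2\,\mathbb E[P_{12}P_{1n}P_{2n}f'(z)].$$

By symmetry among the last $n-k$ coordinates, we may replace $P_{1n}P_{2n}$ by $(B-B^2)_{12}/(n-k)$.

Now average over conjugation by $O(k)$. This action is irreducible on traceless symmetric matrices. It therefore replaces $B_{12}(B-B^2)_{12}$ by a positive multiple of the inner product of the traceless parts of $B$ and $B-B^2$. In terms of the eigenvalues $\beta_i$ of $B$, we obtain, for some $C>0$,

$$\int f'(t)G(t)\,dt=C\,\mathbb E\Big[f'(z)\sum_{i<j}(\beta_i-\beta_j)^2(1-\beta_i-\beta_j)\Big].$$

When $z<1$, the sum is nonnegative, and it is positive if the eigenvalues are distinct. By (F1), they have a positive continuous density on $\{1>\beta_1>\dots>\beta_k>0\}$. This open set meets the hyperplane $z=t_0$. Hence $G$ is bounded below by a positive constant almost everywhere near $t_0$. Continuity gives $G(t_0)>0$, a contradiction. ∎

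### A.6 Proof of Theorem 3

Put $\varepsilon=N^{-1/2}$. Implied constants depend only on $k$ and $\alpha$. The kernel satisfies

$$0\le\kappa\le1,\qquad\int\kappa=4^{-N}\binom{2N}N\le\varepsilon,\qquad\kappa(\theta)\ge1-N\pi^2\theta^2 .$$

Consider the set $\{|\theta_i|\le c\varepsilon\text{ for }i\le r\}$. Any two of its points have similarity at least $(r/k)(1-4\pi^2c^2)$. For a small fixed $c$, this exceeds $\alpha$. Testing with the indicator of this set gives

$$\lambda\ge c'\varepsilon^r\quad\text{for some }c'>0.\tag{19}$$

Let $\rho$ be an optimal density, and let $f_i$ be the convolution of $\kappa$ with its $i$-th marginal. Then $0\le f_i\le1$ and $\int f_i\le\varepsilon$. Equation (4) reads

$$k\lambda\rho(\theta)=\Big[\sum_if_i(\theta_i)-k\alpha\Big]_+.\tag{20}$$

**Volume.** Put $\delta=(k\alpha-r+1)/k>0$. At every point of $S$, at least $r$ of the values $f_i(\theta_i)$ exceed $\delta$. Markov's inequality and independence of the coordinates under $\mu$ give

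$$\mu(S)\le\binom kr(\varepsilon/\delta)^r .$$

**Subtorus.** Suppose that $\sum_{i\in K}\max f_i\le k\alpha$ for every set $K$ of $r$ indices. At each point of $S$, let $K$ index the $r$ largest values $f_i(\theta_i)$. This shows that the right side of (20) is at most

$$\sum_{|K|=r}\ \prod_{i\in K}\mathbf 1\{f_i(\theta_i)>\delta\}\sum_{j\notin K}f_j(\theta_j).$$

Integrating gives $\lambda=O(\varepsilon^{r+1})$, which contradicts (19) for large $N$. Some $K$ therefore has $\sum_{i\in K}\max f_i>k\alpha$. Fix these $r$ coordinates at maximizers of the corresponding $f_i$. By (20), the field is positive for every choice of the other $k-r$ coordinates.

**Focus.** Equations (4) and (19) give $\rho\le1/\lambda=O(\varepsilon^{-r})$. Fix a stimulus $\theta^0$ and $\eta>0$. The set on which at least $r+1$ of the values $\kappa(\theta_i-\theta_i^0)$ exceed $\eta$ has measure $O((\varepsilon/\eta)^{r+1})$. Its mass under $\rho$ is therefore $O(\varepsilon\eta^{-r-1})$. Outside this set, the similarity to $\theta^0$ is at most $r/k+\eta$. These bounds are uniform in $\theta^0$, so

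$$\sigma(u)\le r/k+\eta+O(\varepsilon\eta^{-r-1}).$$

Let $N\to\infty$ and then $\eta\to0$. ∎
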